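\documentclass[a4paper]{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\p}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\dT}{\delta_{\mathrm{Thinn}}}
\newcommand{\dF}{\delta_{\mathrm{FI}}}

\title{Thinning Operation via Balls in Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent ABSTRACT. We give short proofs of Yu's Thinning Lemma and of the Law
of Thin Numbers (for laws of finite relative entropy) by throwing a random
number of balls into $n$ boxes. The same argument adds a remainder term to the
Thinning Lemma when the variance is smaller than the mean. We also show that two
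stability estimates of Kavvadias for ultra log-concave densities are false as
stated, and we prove that both hold once their parameter $f(0)/f(1)$ is halved.

\section{Introduction}

\subsection{Thinning}

Let $X$ take values in $\N=\{0,1,\dots\}$ and let $a\in[0,1]$. Take $X$ objects
and keep each one independently with probability $a$. The number kept,
$T_a(X)$, is R\'enyi's \emph{$a$--thinning} of $X$ \cite{R}. Thinning sends the
Poisson law $\pi_T(k)=e^{-T}T^k/k!$ to $\pi_{aT}$. Two basic results describe its
effect on the relative entropy to the Poisson law: the Thinning Lemma of Yu
\cite{Y}, and the Law of Thin Numbers of Harremo\"es, Johnson and Kontoyiannis
\cite{HJK1,HJK2}.

\subsection{Earlier Proofs}

Yu proves his lemma by differentiating in $a$ for finitely supported laws. He
expresses the derivative through size-biasing, shows that it increases, and
removes the support assumption by truncation. The proofs of the Law of Thin
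Numbers in \cite{HJK2,Y} combine a binomial--Poisson estimate with an analysis of
$\E\bar X_n\log\bar X_n$ for the sample mean $\bar X_n$. Kavvadias \cite{K}
recently reproved both results using the Poisson--F\"ollmer process of
\cite{KL,RS}, together with truncation and uniform integrability arguments.
Building on \cite{ARS}, he also stated stability estimates for ultra log-concave
densities.

Our proofs of the two results use one finite construction and Fatou's lemma.
They need no stochastic calculus, differentiation of the entropy, or truncation.
The ingredients are classical: Poisson splitting, and the argument behind Han's
inequality (see \cite{H} and \cite[Chapter 4]{BLM}). The convexity in $a$ that
underlies the Thinning Lemma is due to Yu. Related moment bounds appear in
\cite{J} for the second derivative of entropy along thinning, and in \cite{HJK3}
for the relative entropy itself.

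\subsection{Results}

Throughout, $T>0$ and $X$ has law $\mu=f\pi_T$ with $f\ge0$. We put
\[
m=\E X,\qquad m_2=\E X(X-1),\qquad \phi(x)=x\log x-x+1 .
\]
The \emph{relative entropy} is $H(P|Q)=\sum_x P(x)\log(P(x)/Q(x))$, and a random
variable may stand for its law. The \emph{Fisher information} is
\[
I(X|\pi_T)=T\sum_{k\ge 0}\frac{(f(k+1)-f(k))^2}{f(k)}\,\pi_T(k),
\]
where $0/0=0$ and $x/0=\infty$ for $x>0$. As in \cite{K}, for $a\in[0,1]$ we
consider the deficits
\begin{align*}
\dT(f)&=aH(X|\pi_T)-H(T_a(X)|\pi_{aT}),\\
\dF(f)&=aI(X|\pi_T)-I(T_a(X)|\pi_{aT}).
\end{align*}
Our remainder terms require only the moment condition
\begin{equation}\label{eq:theta}
m<\infty\quad\text{and}\quad m_2\le\theta m^2,\qquad\text{where }\theta\in(0,1].
\end{equation}
Since $m^2-m_2=m-\Var X$, it holds with some $\theta<1$ whenever $\Var X<m$.

\begin{theorem}\label{thm:thin}
If $H(X|\pi_T)<\infty$, then $\dT(f)\ge0$ for all $a\in[0,1]$. If in addition
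\eqref{eq:theta} holds, then
\[
\dT(f)\ge \frac{a(1-a)}{2}\,m^2\phi(\theta).
\]
\end{theorem}

\begin{theorem}\label{thm:FI}
If $I(X|\pi_T)<\infty$, then $\dF(f)\ge0$ for all $a\in[0,1]$. If in addition
\eqref{eq:theta} holds, then
\[
\dF(f)\ge a(1-a)\,\frac{m^3}{T}\,(1-\theta)^2 .
\]
\end{theorem}

The first assertions are the Thinning Lemma \cite[Theorem 1.1]{K} and
\cite[Theorem 1.4]{K}. Both are obtained in full, since those inequalities are
trivial when their right-hand sides are infinite.

Call $f:\N\to(0,\infty)$ \emph{ultra log-concave} if $k!f(k)$ is a log-concave
sequence. For such a density set $c=f(0)/f(1)$ and $z=m/T$. For $b>0$ let
\[
\Theta_b(z)=z^2\phi\Big(\frac1{1+bz}\Big),\qquad
\Delta_b(z)=z^5\Big(\frac{b}{1+bz}\Big)^2 .
\]
Theorems 1.2 and 1.5 of \cite{K} assert the following inequalities with
$\kappa=1$:
\begin{align}
\dT(f)&\ge a(1-a)\frac{T^2}{2}\,\Theta_{\kappa c}(z),\label{eq:stabH}\\
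\dF(f)&\ge a(1-a)\,T^2\,\Delta_{\kappa c}(z).\label{eq:stabI}
\end{align}
These two statements cannot be proved with that constant, because they are
false. The next theorem refutes and repairs them.

\begin{theorem}\label{thm:ULC}\leavevmode
\begin{enumerate}
\item With $\kappa=1/2$, both \eqref{eq:stabH} and \eqref{eq:stabI} hold for
every $T>0$, every $a\in[0,1]$ and every ultra log-concave density $f$.
\item With $\kappa=1$, both fail for $a=1/4$, $f(k)\propto T^k/k!$ and all large
integers $T$. More generally, \eqref{eq:stabH} has counterexamples for every
$\kappa>\sqrt{2\log2-1}\approx0.62$, and \eqref{eq:stabI} for every
$\kappa>1/\sqrt2$.
\end{enumerate}
\end{theorem}

We do not determine the best $\kappa$. Remark \ref{rem:error} locates the error
behind the case $\kappa=1$. Our last theorem is the Law of Thin Numbers
\cite[Theorem 1.8]{K}, which we deduce from a single inequality.

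\begin{theorem}\label{thm:law}
Assume $T=\E X$ and $H(X|\pi_T)<\infty$. Let $\sigma_n$ be the law of the sum of
$n$ independent copies of $T_{1/n}(X)$. Then
\begin{equation}\label{eq:pyth}
H(\sigma_n|\pi_T)+H(\mu|\sigma_n)\le H(\mu|\pi_T),
\end{equation}
and $H(\sigma_n|\pi_T)\to0$ as $n\to\infty$.
\end{theorem}

\subsection{Organization}

Section \ref{s:prelim} sets up the construction. The four theorems are proved,
in order, in the four subsections of Section \ref{s:results}. The last of these
also derives convergence rates.

\section{Preliminaries}\label{s:prelim}

\subsection{Relative Entropy}

Let $P,Q$ be laws on a countable set. We use the data processing inequality:
applying the same, possibly random, map to $P$ and $Q$ does not increase
$H(P|Q)$. Also, $H(P|Q)=\sum Q\,\phi(P/Q)$ is a sum of nonnegative terms, which
has two consequences. First, by Fatou's lemma,
\begin{equation}\label{eq:lsc}
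H(P|Q)\le\liminf_{n\to\infty} H(P_n|Q_n)
\quad\text{if $P_n\to P$ and $Q_n\to Q>0$ pointwise.}
\end{equation}
Second, keeping only the terms in a set $A$ and using the tangent line bound
$\phi(x)\ge x\log\theta+1-\theta$, we get
\begin{equation}\label{eq:event}
H(P|Q)\ge P(A)\log\theta+(1-\theta)Q(A),\qquad\theta>0 .
\end{equation}

\subsection{Balls in Boxes}

Throw $X$ balls independently and uniformly into $n$ boxes, and let
$Y_1,\dots,Y_n$ be the box counts. They are exchangeable, and $Y_1+\dots+Y_k$ has
the law of $T_{k/n}(X)$. Let $p_k$ be the law of $(Y_1,\dots,Y_k)$, with $p_0=1$,
and put
\[
h_k=H\big(T_{k/n}(X)\,\big|\,\pi_{kT/n}\big),\qquad 0\le k\le n .
\]
Thus $h_0=0$ and $h_n=H(X|\pi_T)$. For $1\le k<n$, write
$W=(Y_1,\dots,Y_{k-1})$ and
\[
q_k(w,y,y')=\frac{p_k(w,y)\,p_k(w,y')}{p_{k-1}(w)} .
\]
This is the law of $W$ followed by two conditionally independent copies of $Y_k$.

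\begin{lemma}\label{lem:boxes}
If $H(X|\pi_T)<\infty$, then $h_k=H(p_k|\pi_{T/n}^{\otimes k})<\infty$ and
\begin{align}
h_{k+1}-2h_k+h_{k-1}&=H(p_{k+1}|q_k),\qquad 1\le k<n,\label{eq:second}\\
h_n-nh_1&=H(p_n|p_1^{\otimes n}).\label{eq:total}
\end{align}
\end{lemma}

\begin{proof}
Under both $p_k$ and $\pi_{T/n}^{\otimes k}$, the coordinates given their sum are
multinomial with equal probabilities. So the likelihood ratio of the vectors
equals that of their sums, and $h_k=H(p_k|\pi_{T/n}^{\otimes k})$. Data
processing gives $h_k\le h_n<\infty$. Hence
$L_k=\log(p_k/\pi_{T/n}^{\otimes k})$, evaluated at any $k$ of the counts, is
integrable with mean $h_k$. The Poisson factors cancel in
\[
L_{k+1}(W,Y_k,Y_{k+1})-L_k(W,Y_k)-L_k(W,Y_{k+1})+L_{k-1}(W)
\]
and in $L_n(Y_1,\dots,Y_n)-\sum_iL_1(Y_i)$. What remains is $\log(p_{k+1}/q_k)$
and $\log(p_n/p_1^{\otimes n})$, respectively. Take expectations.
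\end{proof}

\section{Results}\label{s:results}

The cases $a=0$ and $a=1$ of all the inequalities are trivial, so we take
$0<a<1$.

\subsection{Thinning Lemma}

\begin{proof}[Proof of Theorem \ref{thm:thin}]
By \eqref{eq:second} the sequence $(h_k)$ is convex. Since $h_0=0$, we have
$h_k\le\frac kn h_n$. Take $k=\lfloor an\rfloor$ and let $n\to\infty$. The law of
$T_{k/n}(X)$ tends pointwise to that of $T_a(X)$ by dominated convergence, so
\eqref{eq:lsc} gives $\dT(f)\ge0$.

Now assume \eqref{eq:theta}. Let $A$ be the event that boxes $k$ and $k+1$ are
both occupied. Then
\begin{align*}
p_{k+1}(A)&\le\E Y_kY_{k+1}=m_2/n^2\le\theta m^2/n^2,\\
q_k(A)&=\E\big[\p(Y_k\ge1\mid W)^2\big]\ge\p(Y_1\ge1)^2 .
\end{align*}
By \eqref{eq:event}, every second difference \eqref{eq:second} is at least
\[
\varepsilon_n=\frac{m^2}{n^2}\,\theta\log\theta+(1-\theta)\,\p(Y_1\ge1)^2 .
\]
So $h_k-\varepsilon_nk^2/2$ is convex, which gives
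\[
h_k\le\frac kn\,h_n-\frac{k(n-k)}2\,\varepsilon_n .
\]
By dominated convergence, $n\p(Y_1\ge1)=\E\big[n(1-(1-1/n)^X)\big]\to m$. Hence
$n^2\varepsilon_n\to m^2\phi(\theta)$, and we pass to the limit as before.
\end{proof}

\begin{remark}
The factor $1/2$ in Theorem \ref{thm:thin} is optimal. If $X$ is Bernoulli with
mean $T$, then $m_2=0$, so we may let $\theta\to0$. On the other hand,
$\dT(f)=a(1-a)T^2/2+O(T^3)$ as $T\to0$.
\end{remark}

\subsection{Fisher Information of $a$--thinning}\label{ss:FI}

The first half of the next proof is Yu's observation that thinning commutes with
size-biasing \cite{Y}. It is also an elementary form of the martingale property
from \cite{RS} that is used in \cite{K}.

\begin{proof}[Proof of Theorem \ref{thm:FI}]
Since $I(X|\pi_T)$ is finite, $\mu(k)=0$ implies $\mu(k+1)=0$. Put
\[
R=\frac{f(X+1)}{f(X)}=\frac{(X+1)\,\mu(X+1)}{T\mu(X)} .
\]
Then $I(X|\pi_T)=T\E(R-1)^2$, $\E R=m/T$ and $\E RX=m_2/T$.

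Let $Y=T_a(X)$ have law $\nu$, and let $Z=X-Y$. The binomial weights
$b(k,j)=\binom kj a^j(1-a)^{k-j}$ satisfy
\[
(k+1)\,b(k,j)=\frac{j+1}{a}\,b(k+1,j+1)=\frac{k+1-j}{1-a}\,b(k+1,j).
\]
Multiplying by $\mu(k+1)$ and summing over $k$ gives
\[
T\E[R;Y=j]=\frac{(j+1)\nu(j+1)}{a}=\frac{\E[Z;Y=j]}{1-a}.
\]
Thus $R_a=\E[R\mid Y]$ is the analogue of $R$ for $Y$ and $\pi_{aT}$, and
\begin{equation}\label{eq:Ra}
I(Y|\pi_{aT})=aT\E(R_a-1)^2,\qquad \E[Z\mid Y]=(1-a)TR_a .
\end{equation}
By orthogonality, $\dF(f)=aT\E(R-R_a)^2\ge0$.

Now assume \eqref{eq:theta} with $m>0$, and put $d=m^2-m_2\ge(1-\theta)m^2$. By
\eqref{eq:Ra} and $\E R_a^2\ge(m/T)^2$,
\[
\E[(R_a-R)Z]=(1-a)\Big(T\E R_a^2-\frac{m_2}{T}\Big)\ge\frac{(1-a)d}{T}.
\]
Moreover, $\E(R_a-R)=0$ and $\Var Z=(1-a)m-(1-a)^2d\le(1-a)m$. The
Cauchy--Schwarz inequality gives $\E(R-R_a)^2\ge(1-a)d^2/(T^2m)$, which proves
the claim.
\end{proof}

\subsection{Ultra Log-Concave Densities}

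Ultra log-concavity is used only to verify \eqref{eq:theta}. It implies
$f(k+1)/f(k)\le1/(c(k+1))$. So $f$ and $R$ are bounded, and the entropy, the
Fisher information and all moments of $X$ are finite. We will use Chebyshev's
association inequality: a nondecreasing and a nonincreasing function of the same
random variable have nonpositive covariance.

\begin{lemma}\label{lem:moment}
If $f$ is an ultra log-concave density, then $m_2\le m^2/(1+cz/2)$.
\end{lemma}

\begin{proof}
Write $\mu(k)\propto T^kg(k)/(k!)^2$, where $g(k)=k!f(k)$ is log-concave. Then
$(k+1)^2\mu(k+1)\le(T/c)\mu(k)$, so
\begin{equation}\label{eq:m2}
m_2=\sum_{k\ge0}\frac{k}{k+1}\,(k+1)^2\mu(k+1)\le\frac Tc\,\E\frac{X}{X+1}.
\end{equation}
Let $X'$ be an independent copy of $X$ and let $N=X+X'$. Given $N=\ell\ge1$, the
law of $X$ is the hypergeometric law $\binom\ell k^2/\binom{2\ell}{\ell}$
reweighted by $g(k)g(\ell-k)$. This weight is log-concave and symmetric about
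$\ell/2$, hence nonincreasing in $|2k-\ell|$. The hypergeometric law has mean
$\ell/2$ and variance $\ell^2/(4(2\ell-1))$, so the association inequality gives
\[
\E[(X-X')^2\mid N=\ell]\le\frac{\ell^2}{2\ell-1}\le\ell-\frac{\ell-1}{2}.
\]
Averaging, $2\Var X\le2m-\frac12\E(N-1)_+$. Equivalently,
$m^2-m_2\ge\frac14\E(N-1)_+$. Next,
\[
\frac{XX'}{X+1}+\frac{XX'}{X'+1}\le(N-1)_+ .
\]
Indeed, the left side vanishes unless $X,X'\ge1$. In that case it equals
$N-\frac{X'}{X+1}-\frac{X}{X'+1}$, and both denominators are at most $N$. Taking
expectations and using \eqref{eq:m2},
\[
m^2-m_2\ge\frac m2\,\E\frac X{X+1}\ge\frac{cz}{2}\,m_2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ULC}]
(1) Apply Theorems \ref{thm:thin} and \ref{thm:FI} with $\theta=1/(1+cz/2)$. For
this value, $m^2\phi(\theta)=T^2\Theta_{c/2}(z)$ and
$m^3(1-\theta)^2/T=T^2\Delta_{c/2}(z)$.

(2) Let $f=\pi_T/\sum_j\pi_T(j)^2$. The sequence $k!f(k)$ is geometric, so $f$ is
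an ultra log-concave density, with $c=1/T$. Let $T\to\infty$ through the
integers. Put $\xi(k)=(k-T)/\sqrt T$ and let $G$ be standard normal. Under
$\pi_T$, the variable $\xi$ has second moment $1$ and converges in law to $G$.
The local limit theorem \cite[Chapter VII]{P} states that
$\sqrt{2\pi T}\,\pi_T(k)=e^{-\xi(k)^2/2}+o(1)$ uniformly in $k$. Since
$\E e^{-G^2/2}=1/\sqrt2$, it follows that
\[
f=\sqrt2\,e^{-\xi^2/2}+o(1)\quad\text{uniformly on }\N .
\]
In particular $|m-T|\le\|f\|_\infty\sqrt T=O(\sqrt T)$, so $z\to1$. Using
$\E[\sqrt2\,G^2e^{-G^2/2}]=1/2$, we obtain
\[
H(X|\pi_T)=\E_{\pi_T}[f\log f]\longrightarrow\frac{\log2}{2}-\frac14 .
\]
Since $f(k+1)/f(k)=T/(k+1)$ and $\mu(k)/(k+1)^2=\mu(k+1)/T^2$, we also have
\[
I(X|\pi_T)=\frac1T\sum_{k\ge0}(T-k-1)^2\mu(k+1)
\le\E_{\pi_T}[\xi^2f]\longrightarrow\frac12 .
\]
The left sides of \eqref{eq:stabH} and \eqref{eq:stabI} are at most
$aH(X|\pi_T)$ and $aI(X|\pi_T)$. Because $\phi(x)\sim(x-1)^2/2$ as $x\to1$, the
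right sides tend to $a(1-a)\kappa^2/4$ and $a(1-a)\kappa^2$. So for all large
$T$, inequality \eqref{eq:stabH} fails if $(1-a)\kappa^2>2\log2-1$, and
\eqref{eq:stabI} fails if $(1-a)\kappa^2>1/2$. Both conditions hold for
$\kappa=1$ and $a=1/4$. The remaining claims follow by taking $a$ small.
\end{proof}

\begin{remark}\label{rem:error}
The laws $\mu(k)\propto t^k/(k!)^2$ used above already appear in
\cite[Remark 3.11]{K}, as an illustration of \eqref{eq:stabI}. The proofs of the
case $\kappa=1$ rest on \cite[Proposition 2.8]{K}, which is taken from
\cite{ARS}. There it is derived from the assertion \cite[Lemma 3.6]{ARS} that the
Poisson semigroup $P_tf(k)=\sum_jf(k+j)\pi_t(j)$ preserves ultra log-concavity.
It does not. For $f(k)=1/k!$ and $t>0$,
\[
k!\,P_tf(k)=\sum_{j\ge0}\frac{\pi_t(j)}{(k+1)\cdots(k+j)}
\]
is strictly log-convex, since every term is log-convex and those with $j\ge1$ are
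strictly so.

At time zero, \cite[Proposition 2.8]{K} reads $m_2\le m^2/(1+cz)$. For any
density that does satisfy this one inequality, Theorems \ref{thm:thin} and
\ref{thm:FI} give \eqref{eq:stabH} and \eqref{eq:stabI} with $\kappa=1$. So our
argument recovers the bounds of \cite{K} exactly whenever that proposition is
valid for $f$.
\end{remark}

\subsection{Law of Thin Numbers and Convergence Rates}

In this subsection $T=\E X$.

\begin{proof}[Proof of Theorem \ref{thm:law}]
Summing the coordinates maps $p_n$, $p_1^{\otimes n}$ and $\pi_{T/n}^{\otimes n}$
to $\mu$, $\sigma_n$ and $\pi_T$. By data processing and Lemma \ref{lem:boxes},
\[
H(\sigma_n|\pi_T)\le nh_1,\qquad H(\mu|\sigma_n)\le h_n-nh_1 .
\]
Adding these gives \eqref{eq:pyth}. Since $\E(1-u)^X=1-Tu+o(u)$ as $u\to0^+$, the
generating function of $\sigma_n$ satisfies
\[
\Big(\E\big(1-\tfrac{1-s}{n}\big)^X\Big)^n\longrightarrow e^{-T(1-s)},
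\qquad 0\le s\le1 .
\]
Hence $\sigma_n\to\pi_T$ pointwise. By \eqref{eq:lsc},
$\liminf H(\mu|\sigma_n)\ge H(\mu|\pi_T)$, so \eqref{eq:pyth} forces
$H(\sigma_n|\pi_T)\to0$.
\end{proof}

For the rates only, we use one published estimate, as do \cite{Y,K}:
\begin{equation}\label{eq:KHJ}
H(\sigma_n|\pi_T)\le I\big(T_{1/n}(X)\,\big|\,\pi_{T/n}\big).
\end{equation}
It combines the Bobkov--Ledoux inequality \cite{BL} with the subadditivity of
Fisher information; see \cite[Propositions 2 and 3]{KHJ}. Items (1)--(4) below
respectively recover, correct, sharpen and extend the rates in
\cite[Subsection 3.3]{K}.

\begin{corollary}
Let $T=\E X>0$, $I=I(X|\pi_T)<\infty$ and $n\ge2$.
\begin{enumerate}
\item We have $H(\sigma_n|\pi_T)\le I/n$.
\item If $f$ is ultra log-concave, then
$H(\sigma_n|\pi_T)\le\frac In-\frac{n-1}{n^2}\big(\frac{cT}{2+c}\big)^2$.
\item If $f$ is positive and log-concave, then
$H(\sigma_n|\pi_T)\le\frac{T^2}{n(n-1)}$.
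\item If $f$ is positive and $f(k+1)/f(k)$ is bounded, then
\[
\limsup_{n\to\infty}n^2H(\sigma_n|\pi_T)\le\Big(\frac{\Var X}{T}-1\Big)^2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Take $a=1/n$ and use the notation of Subsection \ref{ss:FI}. Items (1) and (2)
follow from \eqref{eq:KHJ} and Theorems \ref{thm:FI} and \ref{thm:ULC}(1). For
the others, note that $\E R_a=1$ and $\p(Y\ge1)\le aT$. By \eqref{eq:Ra} and
\eqref{eq:KHJ}, $H(\sigma_n|\pi_T)\le aT\Var R_a$.

(3) Here $R$ is a nonincreasing function of $X$. The law of $X$ given $Y=j$ is
its law given $Y=0$ reweighted by the nondecreasing function
$k\mapsto\binom kj$. The association inequality therefore gives
$R_a\le\rho:=\E[R\mid Y=0]$. By \eqref{eq:Ra} and the same inequality,
$(1-a)T\rho=\E[X\mid Y=0]\le T$. Hence
\[
\Var R_a=\E[(1-R_a)(\rho-R_a)]\le\rho\,\p(Y\ge1)\le\frac{aT}{1-a}.
\]

(4) Here $R$ is bounded and $X$ has all moments. As $a\to0$, we have
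$\p(Y\ge2)=O(a^2)$ and $\E[R-1;Y=0]=-\E[R-1;Y\ge1]=O(a)$. So the event
$\{Y\ne1\}$ contributes $O(a^2)$ to $\Var R_a$. Also $\p(Y=1)\sim aT$ and
$\E[R\mid Y=1]\to\E[RX]/T=m_2/T^2$. Therefore
\[
\frac Ta\Var R_a\longrightarrow T^2\Big(\frac{m_2}{T^2}-1\Big)^2
=\Big(\frac{\Var X}{T}-1\Big)^2 .\qedhere
\]
\end{proof}

\begin{thebibliography}{HJK3}

\bibitem[ARS]{ARS} S. Aryan, P. L\'opez-Rivera and Y. Shenfeld, \emph{Stability
of Wu's logarithmic Sobolev inequality via the Poisson--F\"ollmer process},
arXiv:2410.06117. Numbering refers to the version with this title; another
version is titled \emph{Improvement of Wu's logarithmic Sobolev inequality via
the Poisson--F\"ollmer process}.

\bibitem[BL]{BL} S. G. Bobkov and M. Ledoux, \emph{On modified logarithmic
Sobolev inequalities for Bernoulli and Poisson measures}, J. Funct. Anal. 156
(1998), 347--365.

\bibitem[BLM]{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration
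Inequalities}, Oxford University Press, 2013.

\bibitem[H]{H} T. S. Han, \emph{Nonnegative entropy measures of multivariate
symmetric correlations}, Information and Control 36 (1978), 133--156.

\bibitem[HJK1]{HJK1} P. Harremo\"es, O. Johnson and I. Kontoyiannis,
\emph{Thinning and the law of small numbers}, Proc. IEEE Int. Symp. Inform.
Theory, 2007.

\bibitem[HJK2]{HJK2} P. Harremo\"es, O. Johnson and I. Kontoyiannis,
\emph{Thinning, entropy, and the law of thin numbers}, IEEE Trans. Inform. Theory
56 (2010), 4228--4244.

\bibitem[HJK3]{HJK3} P. Harremo\"es, O. Johnson and I. Kontoyiannis,
\emph{Thinning and information projections}, arXiv:1601.04255.

\bibitem[J]{J} O. Johnson, \emph{Log-concavity and the maximum entropy property
of the Poisson distribution}, Stochastic Process. Appl. 117 (2007), 791--802.

\bibitem[K]{K} I. Kavvadias, \emph{Thinning operation via the Poisson--F\"ollmer
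process}, arXiv:2608.02927, version of August 2026.

\bibitem[KL]{KL} B. Klartag and J. Lehec, \emph{Poisson processes and a
log-concave Bernstein theorem}, Studia Math. 247 (2019), 85--107.

\bibitem[KHJ]{KHJ} I. Kontoyiannis, P. Harremo\"es and O. Johnson, \emph{Entropy
and the law of small numbers}, IEEE Trans. Inform. Theory 51 (2005), 466--472.

\bibitem[P]{P} V. V. Petrov, \emph{Sums of Independent Random Variables},
Springer, 1975.

\bibitem[R]{R} A. R\'enyi, \emph{A characterization of Poisson processes}, Magyar
Tud. Akad. Mat. Kutat\'o Int. K\"ozl. 1 (1956), 519--527.

\bibitem[RS]{RS} P. L\'opez-Rivera and Y. Shenfeld, \emph{The Poisson transport
map}, arXiv:2407.02359.

\bibitem[Y]{Y} Y. Yu, \emph{Monotonic convergence in an information-theoretic law
of small numbers}, IEEE Trans. Inform. Theory 55 (2009), 5412--5422.

\end{thebibliography}

\end{document}
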